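# Semiparametric density estimation under a two-sample density ratio model when the samples do not overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $h(t)=g(t)\exp(\alpha+\beta t)$ for two populations whose Kullback–Leibler divergence is of order $N\to\infty$. The observed scalar is a sum of unobserved independent components, whose second moments are bounded in both populations and total $O(N)$. The slope is bounded, and the two samples have comparable sizes with total $n$, where $\log n=o(N)$. The samples are then completely separated with high probability, and the logistic regression estimate does not exist. We show that $\beta$ can nevertheless be estimated uniformly consistently if and only if $\log n/N^{1/3}\to\infty$. Above this threshold the minimax error is $\exp\{-\Theta((\log n)^{3/2}/N^{1/2})\}$, and an explicit estimator attains it. If the components have bounded densities, $g$ can be estimated with small relative error in the interior of the empty gap once $\log n$ exceeds a constant multiple of $N^{1/3}(\log N)^{2/3}$. This order is also necessary. For known $\beta$, the minimax error for $\alpha$ from the controls alone is of order $N^2/(\log n)^3$ when $\log n\ge N^{1/3}$, so pooling changes the rate of convergence. We also give a goodness-of-fit test that needs no overlap.

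*Keywords:* analytic continuation; case–control data; complete separation; density estimation; goodness-of-fit test; logistic regression; minimax rate; normalizing constant

## 1. Introduction

A sample says little about its own density in regions where it has no observations. A second sample from a related population may cover some of those regions. Let $X_1,\ldots,X_{n_0}$ be controls with density $g$, let $Z_1,\ldots,Z_{n_1}$ be independent cases with density $h$, and put $n=n_0+n_1$. Logistic regression on a scalar $T$ under case–control sampling is equivalent to

$$
h(t)=g(t)\exp\{\ell(t)\},\qquad \ell(t)=\alpha+\beta t; \tag{1.1}
$$

see Prentice and Pyke (1979) and Qin (1998).

Cheng and Chu (2004) smoothed the pooled sample with weights $\{n_0+n_1e^{\ell(t)}\}^{-1}$, estimating $\ell$ by logistic regression. This multiplies the asymptotic variance of the kernel estimate of $g(t)$ by $n_0/\{n_0+n_1e^{\ell(t)}\}$. The benefit is thus greatest where the populations differ most. But if they differ enough, every case exceeds every control, and the logistic estimate does not exist (Albert and Anderson 1984). We ask whether the two samples can still be linked in that situation, and how large they must be.

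Some structure is necessary (Example 5.3). We assume that $T$ is a sum of many independent contributions with bounded second moments among both cases and controls. Only the sum is recorded, and the distributions of the contributions are unknown. Let $N$ denote the order of the divergence between the populations. The samples do not meet until $\log n$ is of order $N$. Below that size, the problem is governed by

$$
\Lambda=(\log n)^{3/2}/N^{1/2}. \tag{1.2}
$$

Under the assumptions of Section 3, we prove the following when $\Lambda\to\infty$.

1. The minimax error is $e^{-\Theta(\Lambda)}$ for $\beta$ and $Ne^{-\Theta(\Lambda)}$ for $\ell$. No estimator of $\beta$ is consistent if $\Lambda$ stays bounded. The critical value of $\log n$ is therefore $N^{1/3}$.
2. If the contributions have bounded densities, $g$ and $h$ can be estimated with vanishing relative error in the interior of the gap when $\Lambda$ exceeds a large multiple of $\log N$. A small multiple does not suffice.
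3. If $\beta$ is known and only the controls are used, the minimax error for $\alpha$ is of order $N/\Lambda^2$. Consistency then requires $\log n\gg N^{2/3}$.

Section 2 defines the estimators, and Section 3 gives their rates and the lower bounds. Section 4 treats goodness of fit. Examples and final remarks are in Sections 5 and 6, and the proofs are in the Appendix.

We close this section with related work. Later efficiency results for density ratio models, such as Fokianos (2004) and Zhang and Chen (2023), keep the populations fixed, so that the samples eventually overlap. For known $\beta$, estimating $\alpha$ amounts to estimating a ratio of normalizing constants (Bennett 1976; Meng and Wong 1996). Sample size bounds for that problem are expressed through overlap or divergence (Chatterjee and Diaconis 2018; Block and Shetty 2026; Micaletto 2026), and are exponential in $N$ here. A common remedy is to sample intermediate populations (Rhodes *et al.* 2020), which we do not allow.

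Bennett (1976) suggested bridging non-overlapping histograms by a smooth curve, and Hummer and Szabo (1996) combined cumulants from the two ends. We know of no minimax theory for these proposals. Rohwer *et al.* (2015) describe the limited range over which empirical generating functions are reliable.

Our extrapolation uses the classical Carleman–Goluzin–Krylov formula (Aizenberg 1993). See Demanet and Townsend (2019) for noisy analytic continuation, and Barvinok (2016) for continuation of log partition functions. The exponent $1/3$ also arises from short boundary arcs in trace reconstruction (Nazarov and Peres 2017; De *et al.* 2019). Our lower bounds use an idea of Jacod and Reiss (2014): match two Lévy exponents at low frequencies, and let a Gaussian component hide the rest. Here the matching must hold for a distribution and its tilt simultaneously, with different slopes under the two hypotheses.

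## 2. Motivation and definition of the estimators

Write $\mathrm E_0,\mu_0$ and $\mathrm E_1,\mu_1$ for the expectation and mean among controls and cases. Suppose that $\beta>0$, and define

$$
F_0(z)=\log \mathrm E_0e^{zT},\qquad F_1(z)=\log \mathrm E_1e^{-zT}.
$$

Model (1.1) makes both functions finite on $[0,\beta]$. It also gives $\alpha=-F_0(\beta)$ and $F_1(z)=F_0(\beta-z)-F_0(\beta)$. For $\mu_0<t<\mu_1$ and $j=0,1$, define $\theta_j(t)$ and $I_j(t)$ by

$$
F_j'\{\theta_j(t)\}=(-1)^jt,\qquad I_j(t)=(-1)^jt\,\theta_j(t)-F_j\{\theta_j(t)\}.
$$

Then

$$
\beta=\theta_0(t)+\theta_1(t),\qquad \ell(t)=I_0(t)-I_1(t). \tag{2.1}
$$

Thus it is enough to tilt each population towards the other until they meet.

Reweighting the observations cannot do this, since it cannot move a mean outside the range of the data. However, the empirical characteristic function estimates $F_j(iy)$ to within a negative power of $n$ for $|y|$ up to order $(\log n/N)^{1/2}$. This segment lies on the boundary of a rectangle in which $F_j$ is analytic. Analytic continuation retains a fraction of the correct digits that is proportional to the length of the segment. Multiplying this length by $\log n$ suggests (1.2).

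Fix a small constant $a>0$, and put

$$
\rho=a\Big(\frac{\log n}{N}\Big)^{1/2},\qquad S(z)=a\sinh(z/a),\qquad H(w)=\frac1{\pi i}\log\frac{w+i\rho}{w-i\rho}.
$$

We take the branch of $H$ on the right half-plane that equals $(2/\pi)\arctan(\rho/w)$ for $w>0$. Values on the imaginary axis are limits from the right. For a function $G$ given on the segment $[-2i\rho,2i\rho]$, define

$$
\mathcal CG(z)=\frac1{2\pi}\int_{-\rho}^{\rho}G\{ia\arcsin(v/a)\}\,
\frac{n^{\{H(iv)-H(S(z))\}/8}}{S(z)-iv}\,\mathrm dv. \tag{2.2}
$$

Using the continuous logarithm that vanishes at zero, set

$$
\hat G_0(iy)=\log\Big\{n_0^{-1}\sum_{j=1}^{n_0}e^{iy(X_j-\bar X)}\Big\},\qquad
\tilde F_0(z)=z\bar X+\mathcal C\hat G_0(z).
$$

By symmetry, $\tilde F_0$ is real on the positive axis. Define $\tilde F_1$ in the same way from $-Z_1,\ldots,-Z_{n_1}$, and let

$$
\tilde\theta_j(t)=\inf\{x\ge a:\tilde F_j'(x)\ge(-1)^jt\},\qquad
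\tilde I_j(t)=(-1)^jt\,\tilde\theta_j(t)-\tilde F_j\{\tilde\theta_j(t)\}.
$$

With $\bar t=(\bar X+\bar Z)/2$, the estimates of the slope and the log ratio are

$$
\tilde\beta=\tilde\theta_0(\bar t)+\tilde\theta_1(\bar t),\qquad
\tilde\ell(t)=\tilde I_0(\bar t)-\tilde I_1(\bar t)+\tilde\beta(t-\bar t).
$$

For the densities we apply the saddlepoint formula of Daniels (1954) from the nearer sample:

$$
\tilde g(t)=\frac{\exp\{-\tilde I_j(t)-j\tilde\ell(t)\}}{[2\pi\tilde F_j''\{\tilde\theta_j(t)\}]^{1/2}},\qquad
\tilde h(t)=\tilde g(t)e^{\tilde\ell(t)},
$$

where $j=0$ for $t\le\bar t$ and $j=1$ otherwise. An estimate is given an arbitrary value whenever its definition fails.

## 3. Minimax rates and the gain from pooling

Fix a constant $B>1$. All distributions and sample sizes may depend on $N$. We use the following assumptions.

**(B1)** Among controls, $T=\xi_1+\cdots+\xi_J$ with independent components and any finite $J$. Among cases, the joint distribution of the components is tilted by $e^{\alpha+\beta T}$. The numbers $v_i=\mathrm E_0\xi_i^2+\mathrm E_1\xi_i^2$ satisfy $\max v_i\le B$ and $\sum v_i\le BN$.

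**(B2)** $0<\beta\le B$ and $\mu_1-\mu_0\ge N/B$.

**(B3)** As $N\to\infty$, $n_0/n\to\zeta\in(0,1)$ and $\log n/N\to0$.

**(B4)** At least $N/B$ components have Lebesgue densities bounded by $B$ in both populations.

Let $\mathcal P$ be the class of pairs satisfying (1.1), (B1) and (B2), with any dominating measure. Let $\mathcal P_d$ be the subclass satisfying (B4), in which we use continuous versions of $g$ and $h$. Lemma A.1 shows that the symmetrized Kullback–Leibler divergence $\beta(\mu_1-\mu_0)$ is of exact order $N$. It also shows that the samples are completely separated with probability tending to one.

Fix $\varepsilon\in(0,\frac14)$, and write

$$
t_u=(1-u)\mu_0+u\mu_1,\qquad \mathcal T=\{t_u:\varepsilon\le u\le1-\varepsilon\}.
$$

The constant $a$ is any sufficiently small number, depending only on $B$ and $\varepsilon$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $n$ or the distributions. Their values may change from line to line.

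**Theorem 3.1.** *Suppose that (B3) holds and $\Lambda\to\infty$. With probability tending to one, uniformly over $\mathcal P$,*

$$
|\tilde\beta-\beta|\le e^{-c\Lambda},\qquad
\sup_{\mu_0\le t\le\mu_1}|\tilde\ell(t)-\ell(t)|\le Ne^{-c\Lambda}. \tag{3.1}
$$

*With probability tending to one, uniformly over $\mathcal P_d$,*

$$
\sup_{t\in\mathcal T}\Big\{\Big|\log\frac{\tilde g(t)}{g(t)}\Big|+\Big|\log\frac{\tilde h(t)}{h(t)}\Big|\Big\}\le Ne^{-c\Lambda}+CN^{-1/2}. \tag{3.2}
$$

The lower bounds require that the class is not too small. For them we assume $B\ge B_0$, where $B_0$ is an absolute constant.

**Theorem 3.2.** *Suppose that (B3) holds, $B\ge B_0$ and $\Lambda\ge1$. Every estimator $\hat\beta$ satisfies*

$$
\sup_{\mathcal P_d}\Pr(|\hat\beta-\beta|\ge e^{-C\Lambda})\ge\tfrac12-o(1). \tag{3.3}
$$

*Even if $\beta=1$ is known, every estimator $\hat\alpha$ satisfies*

$$
\sup_{\mathcal P_d,\ \beta=1}\Pr(|\hat\alpha-\alpha|\ge Ne^{-C\Lambda})\ge\tfrac12-o(1). \tag{3.4}
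$$

*If also $\Lambda\le c\log N$, then (3.4) holds with $|\log\{\hat g(t_{1/2})/g(t_{1/2})\}|$ in place of $|\hat\alpha-\alpha|$, for every density estimator $\hat g$.*

Adding observations cannot make estimation harder, so the case $\Lambda<1$ reduces to $\Lambda\in[1,2]$. The two theorems therefore give the following thresholds.

**Corollary 3.1.** *Suppose that (B3) holds and $B\ge B_0$.*

*(i) An estimator of $\beta$ that is uniformly consistent over $\mathcal P$ exists if and only if $\log n/N^{1/3}\to\infty$.*

*(ii) If $\log n\ge CN^{1/3}(\log N)^{2/3}$, then $\tilde\ell-\ell\to0$ and $\tilde g/g\to1$ in probability, uniformly over $\mathcal T$ and $\mathcal P_d$. If $\log n\le cN^{1/3}(\log N)^{2/3}$, no estimator has either property.*

To measure the gain from pooling, we now keep the same assumptions, reveal $\beta$, and withhold the cases.

**Theorem 3.3.** *Suppose that (B3) holds and $\Lambda\ge1$. There is an estimator $\hat\alpha$, based on $\beta$ and the controls, such that*

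$$
|\hat\alpha-\alpha|\le CN^2/(\log n)^3
$$

*with probability tending to one, uniformly over $\mathcal P$. If $B\ge B_0$, every estimator based on the controls satisfies*

$$
\sup_{\mathcal P_d,\ \beta=1}\Pr\{|\hat\alpha-\alpha|\ge cN^2/(\log n)^3\}\ge\tfrac12-o(1).
$$

*Remark 3.1.* For fixed populations, pooling reduces the variance of a density estimate by a constant factor. Here it reduces the error in the log ratio from $N\Lambda^{-2}$ to $Ne^{-c\Lambda}$, although the pooled estimator is not told $\beta$.

*Remark 3.2.* Insert $\tilde\ell$ in the weights of Cheng and Chu (2004), with a non-negative kernel supported on $[-1,1]$ and any bandwidth at most $N$. By (3.1), for $t\in[\mu_0,\mu_1]$ the result is within a factor $\exp(2Ne^{-c\Lambda})$ of the estimate that uses the true weights. Their estimator is therefore available again above the threshold in Corollary 3.1(ii). In particular, it can be used to estimate $g$ in the region occupied by the cases.

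*Remark 3.3.* The proof of Theorem 3.2 uses $N$ identically distributed components with smooth densities. Any prescribed finite number of their moments can be kept bounded in both populations, with $c$ and $C$ depending on that number. Stronger polynomial moment conditions therefore do not improve the exponent $1/3$.

## 4. Testing goodness of fit without overlap

Identity (2.1) says that $\theta_0(t)+\theta_1(t)$ does not depend on $t$. Each term is estimated from one sample, so this property can be tested.

The alternatives must allow each population to be tilted towards the other. Let $\mathcal Q$ consist of the pairs $(g,h)$, with means $\mu_0$ and $\mu_1$, that satisfy two conditions:

- some pair in $\mathcal P$ has control density $g$ and case mean $\mu_1$;
- some pair in $\mathcal P$ has case density $h$ and control mean $\mu_0$.

Clearly $\mathcal P\subset\mathcal Q$. Define

$$
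\Delta=\sup_{u,u'\in[1/4,\,3/4]}|(\theta_0+\theta_1)(t_u)-(\theta_0+\theta_1)(t_{u'})|.
$$

If $\theta_0+\theta_1$ equals a constant $b$ on an interval, then $\mathrm E_0e^{xT}$ and $\mathrm E_1e^{(x-b)T}$ are proportional for $x$ in an interval. By uniqueness of Laplace transforms, $\Delta=0$ if and only if (1.1) holds. Let $\tilde\Delta$ be obtained by substituting $\tilde\theta_0,\tilde\theta_1,\bar X$ and $\bar Z$.

**Theorem 4.1.** *Suppose that (B3) holds and $\Lambda\to\infty$. For a sufficiently small $c$, the test that rejects when $\tilde\Delta>e^{-c\Lambda}$ has size tending to zero over $\mathcal P$. Its power tends to one uniformly over the pairs in $\mathcal Q$ with $\Delta>2e^{-c\Lambda}$.*

*If $B\ge B_0$ and $C$ is sufficiently large, the minimum power of any test over the pairs in $\mathcal Q$ with $\Delta\ge e^{-C\Lambda}$ exceeds its size by at most $o(1)$.*

## 5. Examples

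*Example 5.1.* Let $T$ be a total exposure over $N$ independent periods, and suppose that disease status depends on the exposures only through a logistic regression on $T$ with bounded positive slope. Conditions (B1) and (B2) hold if the exposures have bounded second moments in both groups and the average case–control difference per period is bounded away from zero. The exposures may be discrete, and their distributions may change between periods.

*Example 5.2.* Let $q_0$ and $q_1$ be positive unnormalized densities on any sample space. Given samples from the two normalized distributions, record $T=\log(q_1/q_0)$. Then (1.1) holds with $\beta=1$ and $\alpha=\log(\int q_0/\int q_1)$. Suppose that the system splits into independent parts, which need not be known, whose contributions to $T$ satisfy (B1) and (B2). By (3.1), $\tilde\ell(\bar t)-\bar t$ is consistent for $\alpha$ when $\log n\ge CN^{1/3}(\log N)^{2/3}$ and (B3) holds.

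*Example 5.3.* Smoothness and log-concavity cannot replace (B1). Let $U$ be smooth, with $|U''|\le\frac12$, equal to zero on $(-\infty,\frac13]$, and affine with slope $\delta>0$ on $[\frac23,\infty)$. Put

$$
g^*(t)\propto\exp\{-t^2/(2N)+NU(t/N)\}.
$$

This density is proportional to that of $\mathcal N(0,N)$ on $t\le N/3$. Its tilt by $1-\delta$ is proportional to that of $\mathcal N(N,N)$ on $t\ge2N/3$. By strong log-concavity, the remaining masses are at most $e^{-cN}$. Hence the slopes $1-\delta$ and $1$ cannot be distinguished when $\log n=o(N)$.

## 6. Final remarks

The density ratio model contributes in two ways. The existence of each population gives the other an exponential moment in the direction of the gap, which permits extrapolation. The second sample then makes it unnecessary to extrapolate to the far end, where that moment is exhausted.

The constants in the exponents of Theorems 3.1 and 3.2 do not match. The results are asymptotic, and the tuning of (2.2) uses $N$ and $B$. We have not studied a data-driven choice or numerical performance. The lower bounds use unbounded components, and we do not claim that they hold for bounded ones. Finally, we have treated only a scalar slope. For a vector slope, the direction in which exponential moments exist is itself unknown, and our argument does not apply.

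## Appendix

Throughout, $N$ is sufficiently large. When (B3) holds and $\Lambda\ge1$, we have

$$
\rho\to0,\qquad \Lambda=o(\log n),\qquad N\le(\log n)^3.
$$

Let $\mathcal R=\{z:0\le\operatorname{Re}z\le\beta,\ |\operatorname{Im}z|\le2a\}$.

**Lemma A.1.** *There are constants $c_1,C_1>0$, depending only on $B$, such that the following holds for small $a$ and every pair in $\mathcal P$. Each $F_j$ is analytic inside $\mathcal R$ and has two continuous derivatives on $\mathcal R$, and*

$$
|F_j''|\le C_1N\ \text{ on }\mathcal R,\qquad F_j''\ge c_1N\ \text{ on }[0,\beta].
$$

*Moreover $\beta\ge c$ and $\mu_1-\mu_0\le CN$. Under (B3), $\Pr(\max X_j<\min Z_k)\to1$.*

*Proof.* It suffices to treat $F_0$. Let $M_i(z)=\mathrm E_0e^{z\xi_i}$. Among cases, $\xi_i$ has its control distribution tilted by $e^{\beta x}/M_i(\beta)$. Jensen's inequality gives

$$
M_i(\theta)\ge e^{-B^{3/2}}\quad(0\le\theta\le\beta),\qquad
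M_i(\beta)^{-1}=\mathrm E_1e^{-\beta\xi_i}\ge e^{-B^{3/2}}.
$$

For $0\le\operatorname{Re}z\le\beta$ we have $|e^{zx}|\le1+e^{\beta x}$. Hence

$$
|M_i|\le C,\qquad |M_i'|\le Cv_i^{1/2},\qquad |M_i''|\le Cv_i
$$

on this strip, and these functions are continuous there. For small $a$ it follows that $|M_i(z)-M_i(\operatorname{Re}z)|\le M_i(\operatorname{Re}z)/2$ on $\mathcal R$. Thus $\log M_i$ is well defined and $|(\log M_i)''|\le Cv_i$. Summation gives the upper bound.

Since $\int_0^\beta F_0''=\mu_1-\mu_0\ge N/B$, we obtain $\beta\ge c$ and $\mu_1-\mu_0\le CN$. We also obtain a point $\theta^\circ\in[c,\beta-c]$ at which $F_0''(\theta^\circ)\ge cN$.

Let $\xi_i'$ be an independent copy of $\xi_i$. As $M_i(\theta)$ is bounded above and below, $F_0''(\theta)/N$ is within constant factors of

$$
V(\theta)=N^{-1}\sum_i\mathrm E_0\{(\xi_i-\xi_i')^2e^{\theta(\xi_i+\xi_i')}\}.
$$

This function is log-convex. Given $\theta\in[0,\beta]$, write $\theta^\circ=s\theta+(1-s)\theta'$, where $\theta'\in\{0,\beta\}$ and $c\le s\le1$. Then $c\le V(\theta^\circ)\le V(\theta)^sC^{1-s}$, which proves the lower bound.

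Finally, $\theta_j(t_{1/2})\ge c$, and so $I_j(t_{1/2})\ge cN$. By Chernoff's bound, the probability that some observation lies on the wrong side of $t_{1/2}$ is at most $ne^{-cN}\to0$. □

We now require also that $2C_1a^2\le\frac1{10}$ and $2a\le\varepsilon/(BC_1)$. The second condition and (2.1) give

$$
2a\le\theta_j(t)\le\beta-2a,\qquad t\in\mathcal T. \tag{A.1}
$$

**Lemma A.2.** *Assume (B3) and $\Lambda\ge1$. Let $G$ be continuous on $\mathcal R$, analytic inside, and bounded by $CN$. Suppose that $|\hat G(iy)-G(iy)|\le3n^{-1/4}$ for $|y|\le2\rho$. Then*

$$
\sup_{a\le x\le\beta-a}|(\mathcal C\hat G-G)^{(m)}(x)|\le CNe^{-c\Lambda},\qquad m=0,1,2.
$$

*Proof.* The function $S$ maps $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<\pi a/2\}$ conformally onto the right half-plane, and $|S(z)|\ge S(\operatorname{Re}z)$. Put $R=S(\beta)$. Then $G\circ S^{-1}$ is analytic in the right half-disc of radius $R$ and continuous on its closure.

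The value $\pi\operatorname{Re}H(w)$ is the angle that $[-i\rho,i\rho]$ subtends at $w$. Let $\mathcal L$ be the region bounded by this segment and the circular arc through $-i\rho$, $R$ and $i\rho$. It lies in the half-disc. We have $\operatorname{Re}H=1$ on the segment and $\operatorname{Re}H=H(R)$ on the arc.

Let $z$ be within a small fixed distance of $[a,\beta-a]$, and put $w=S(z)$. As $\rho\to0$, $\mathcal L$ approaches the disc with diameter $[0,R]$. Hence $w$ lies in $\mathcal L$ at distance at least $c$ from the boundary, and

$$
\operatorname{Re}H(w)-H(R)=\frac{2\rho}{\pi}\Big(\operatorname{Re}\frac1w-\frac1R\Big)+O(\rho^3)\ge c\rho.
$$

The function $n^{H/8}$ is bounded on the closure of $\mathcal L$ and continuous except at $\pm i\rho$. Cauchy's formula therefore gives

$$
G(z)=\frac1{2\pi i}\int_{\partial\mathcal L}G\{S^{-1}(w')\}\,\frac{n^{\{H(w')-H(w)\}/8}}{w'-w}\,\mathrm dw'.
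$$

The segment contributes $\mathcal CG(z)$. The arc contributes at most $CNn^{-c\rho}\le CNe^{-c\Lambda}$. Replacing $G$ by $\hat G$ in (2.2) changes the result by at most $Cn^{-1/8}\le Ce^{-\Lambda}$. Cauchy's estimates now give the bounds for the derivatives. □

**Proof of Theorem 3.1.** Let $\psi$ and $\hat\psi$ be the true and empirical characteristic functions of $X_1-\mu_0$. By Lemma A.1, $|\psi(y)|\ge e^{-C_1Ny^2/2}\ge n^{-1/10}$ for $|y|\le2\rho$. Also

$$
\mathrm E\sup_{|y|\le2\rho}|\hat\psi-\psi|\le\int_{-2\rho}^{2\rho}\mathrm E|\hat\psi'-\psi'|\,\mathrm dy\le4\rho(C_1N/n_0)^{1/2}=o(n^{-2/5}).
$$

By the Markov and Chebyshev inequalities, with probability tending to one,

$$
|\bar X-\mu_0|\le n^{-1/4},\qquad
\sup_{|y|\le2\rho}|\hat G_0(iy)+iy\bar X-F_0(iy)|\le n^{-1/4}. \tag{A.2}
$$

On this event Lemma A.2 applies to $G(z)=F_0(z)-z\bar X$. The same argument applies to the cases. Consequently

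$$
\sup_{a\le x\le\beta-a}|\tilde F_j^{(m)}(x)-F_j^{(m)}(x)|\le CNe^{-c\Lambda},\qquad j=0,1,\quad m=0,1,2. \tag{A.3}
$$

Since $F_j''\ge c_1N$ and $\Lambda\to\infty$, (A.1) and (A.3) imply that, uniformly on $\mathcal T$,

$$
|\tilde\theta_j-\theta_j|\le Ce^{-c\Lambda},\qquad |\tilde I_j-I_j|\le CNe^{-c\Lambda}. \tag{A.4}
$$

Now $\bar t\in\mathcal T$ and $\mu_1-\mu_0\le CN$. Thus (2.1) yields (3.1), after decreasing $c$.

For (3.2), fix $t\in\mathcal T$ and let $\theta=\theta_0(t)$. Then $g(t)=e^{-I_0(t)}g_\theta(t)$, where $g_\theta$ is the tilt of $g$ by $\theta$. Let $\psi_\theta$ be the characteristic function of $T-t$ under $g_\theta$. Cauchy's estimate gives $|F_0'''|\le CN$ in a fixed complex neighbourhood of $\theta$. Hence, for a small fixed $y_0$,

$$
|\psi_\theta(y)-e^{-F_0''(\theta)y^2/2}|\le CN|y|^3e^{-cNy^2},\qquad |y|\le y_0.
$$

Each component in (B4) has density and second moment at most $C$ under this tilt, because $e^{\theta x}\le1+e^{\beta x}$. Its characteristic function has modulus at most $1-c$ for $|y|\ge y_0$. To see this, write the modulus as $\mathrm E\cos(y\xi_i-\omega)$ for some real $\omega$. At least half the mass lies in a fixed interval. The part of that interval on which $\cos(yx-\omega)>1-s$ has length $O(s^{1/2})$, uniformly in $\omega$ and $|y|\ge y_0$. A small fixed $s$ gives the claim.

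Applying Plancherel's identity to two of these components, and the last bound to the others, gives $\int_{|y|>y_0}|\psi_\theta|\le Ce^{-cN}$. Fourier inversion now yields

$$
\log g(t)=-I_0(t)-\tfrac12\log\{2\pi F_0''(\theta)\}+O(N^{-1/2}). \tag{A.5}
$$

We have $I_0=I_1+\ell$ and $F_0''(\theta_0)=F_1''(\theta_1)$. Together with (3.1), (A.3), (A.4) and the bound on the third derivative, this proves (3.2). □

For the lower bounds, put

$$
\rho_1=(10\log n/N)^{1/2},\qquad
k(z)=\exp\Big\{-\frac{12\rho_1\log n}{z+\rho_1}-z^{-1/2}\Big\},\qquad \operatorname{Re}z\ge0,
$$

with $k(0)=0$. Note that $\rho_1\log n=10^{1/2}\Lambda$. We have $|k(z)|\le\exp\{-(2|z|)^{-1/2}\}$ and

$$
|k(iy)|\le n^{-6},\qquad |y|\le\rho_1. \tag{A.6}
$$

The $m$th derivative of $\log k$ is bounded by $C(\Lambda|z|^{-m-1}+|z|^{-m-1/2})$. Therefore, for $\Lambda\ge1$ and fixed integers $m,l\ge0$,

$$
|k^{(m)}(z)|\le C\Lambda^m\min(|z|^l,1),\qquad
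|(1-k)^{(m)}(z)|\le C\Lambda^{m+1}(1+|z|)^{-1/2}. \tag{A.7}
$$

Each hypothesis will have $N$ identically distributed components. A component is a standard normal variable plus an independent compound Poisson variable with jump intensity $\nu(x)\,\mathrm dx$. Its cumulant function is

$$
z^2/2+\int(e^{zx}-1)\nu(x)\,\mathrm dx.
$$

Tilting by $\beta$ shifts the normal part by $\beta$ and replaces $\nu$ by $e^{\beta x}\nu$. The component densities are bounded by one, and $\mu_1-\mu_0\ge\beta N$. Thus, for an absolute constant $B_0$ and $B\ge B_0$, the resulting pair belongs to $\mathcal P_d$ whenever

$$
1\le\beta\le2,\qquad \int(1+x^2)(1+e^{\beta x})\nu(x)\,\mathrm dx\le10. \tag{A.8}
$$

**Lemma A.3.** *Assume (B3) and $\Lambda\ge1$. Consider two of the control or case distributions just described, under (A.8). If the cumulant functions of their components differ by $O(n^{-5})$ on $[-i\rho_1,i\rho_1]$, their total variation distance is $O(n^{-2})$.*

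*Proof.* The characteristic functions of the sums differ by $O(Nn^{-5})$ for $|y|\le\rho_1$. Elsewhere both are bounded by $e^{-Ny^2/2}$, whose integral over $|y|>\rho_1$ is $O(n^{-5})$. The densities therefore differ uniformly by $O(Nn^{-5})$. Both distributions have second moment $O(N^2)$, so they put mass $O(n^{-2})$ outside $[-Nn,Nn]$. The distance is $O(N^2n^{-4}+n^{-2})=O(n^{-2})$. □

When this lemma applies to each observed population, the joint distributions of the data differ by $O(n^{-1})$. Under one of the two hypotheses, any estimator then errs by at least half the difference between the targets, with probability at least $\frac12-o(1)$.

**Proof of Theorem 3.2.** *Step 1: an analytic cut-off.* On the strip $0\le\operatorname{Re}z\le1$, define

$$
q(z)=k(z)k(1-z),\qquad
\chi(z)=\{1-k(1-z)\}^8\,\frac{\int_0^zq}{\int_0^1q}.
$$

We have $e^{-C\Lambda}\le\int_0^1q\le1$, and

$$
\chi(0)=0,\qquad\chi(1)=1,\qquad\chi'(0)=\chi'(1)=0.
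$$

By (A.6) and $\Lambda=o(\log n)$,

$$
|\chi(iy)|+|\chi(1+iy)-1|\le n^{-5},\qquad |y|\le\rho_1. \tag{A.9}
$$

By (A.7), for fixed $m$ and $l$,

$$
|\chi^{(m)}(z)|\le e^{C\Lambda}\min(|z|^l,|z|^{-3}). \tag{A.10}
$$

For large $|z|$, the integral in $\chi$ grows at most linearly, while the eighth power supplies a factor $|z|^{-4}$.

*Step 2: the two hypotheses.* Fix an integer $p\ge4$, and put

$$
\nu_b(x)=(1+|x|)^{-p}\min(1,e^{-bx}),
$$

$$
A(z)=\int_0^\infty\frac{e^{-zx}}{(1+x)^p}\,\mathrm dx=\frac1{\Gamma(p)}\int_0^\infty\frac{s^{p-1}e^{-s}}{s+z}\,\mathrm ds.
$$

For $\operatorname{Re}z\ge0$, the first representation gives $|A(z)|\le1$, and the second gives $|A^{(m)}(z)|\le m!\,|z|^{-m-1}$. A component with intensity $\nu_b$ has cumulant function $\Phi_b(z)-\Phi_b(0)$, where

$$
\Phi_b(z)=z^2/2+A(z)+A(b-z).
$$

For $\delta,\gamma\in[0,1]$, define $A_\delta(z)=A(z+\delta)-A(z)$ and

$$
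f(z)=\chi(z)\{A_\delta(z)+\delta z+\gamma\}+\chi(1-z)A_\delta(1-z).
$$

We have $|A_\delta^{(m)}(z)|\le C\delta|z|^{-m-2}$. Taking $l=p+3$ in (A.10) shows that $f$ has $p$ continuous derivatives on the closed strip, with

$$
|f^{(m)}(z)|\le(\delta+\gamma)e^{C\Lambda}(1+|z|)^{-2},\qquad m\le p.
$$

Set

$$
\eta(x)=\frac1{2\pi}\int f(\theta+iy)e^{-(\theta+iy)x}\,\mathrm dy. \tag{A.11}
$$

This function is real, and by Cauchy's theorem it does not depend on $\theta\in[0,1]$. Integrating by parts $p$ times, at $\theta=0$ and at $\theta=1$, gives

$$
|\eta(x)|\le(\delta+\gamma)e^{C_2\Lambda}\nu_1(x)
$$

for a constant $C_2$. Fourier inversion gives $f(z)=\int e^{zx}\eta(x)\,\mathrm dx$ on the closed strip.

Take $\delta+\gamma=e^{-C_2\Lambda}$. Then $\nu^*=\nu_1+\eta$ lies between $0$ and $2\nu_1$. The first hypothesis has intensity $\nu_{1+\delta}$ and slope $1+\delta$. The second has intensity $\nu^*$ and slope $1$, so its component cumulant function is $\Phi^*(z)-\Phi^*(0)$ with $\Phi^*=\Phi_1+f$.

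All four control and case intensities are at most $2(1+|x|)^{-p}$. Hence (A.8) holds, and the component moments up to order $p-2$ are bounded. This also justifies Remark 3.3.

*Step 3: indistinguishability.* By (A.9), for $|y|\le\rho_1$,

$$
\Phi^*(iy)=\Phi_{1+\delta}(iy)+O(n^{-5}),
$$

$$
\Phi^*(1+iy)=\Phi_{1+\delta}(1+\delta+iy)+\gamma-\delta^2/2+O(n^{-5}).
$$

Additive constants disappear on normalization. Thus Lemma A.3 applies both to the controls and to the cases.

*Step 4: separation of the targets.* With $\gamma=0$, the slopes differ by $e^{-C_2\Lambda}$. This proves (3.3).

With $\delta=0$, both slopes equal one and $f=\gamma\chi$. The intercepts differ by $N\gamma$, which proves (3.4). In this case the hypotheses have the same $\mu_0$ and $\mu_1$, because $\chi'(0)=\chi'(1)=0$.

Mark quantities under the second hypothesis by a star, and let $\theta^*=\theta_0^*(t_{1/2})$. By (A.1), $\theta^*$ is bounded away from zero. Also $k\le e^{-1}$ on $[0,1]$. It follows that $\chi(\theta^*)\ge e^{-C\Lambda}$. Since $I_0$ is the Legendre transform of $F_0$,

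$$
I_0^*(t_{1/2})=\theta^*t_{1/2}-F_0(\theta^*)-N\gamma\chi(\theta^*)\le I_0(t_{1/2})-Ne^{-C\Lambda}.
$$

By (A.5) and Lemma A.1, the log densities at $t_{1/2}$ differ by at least $Ne^{-C\Lambda}-C$. The first term dominates when $\Lambda\le c\log N$. This proves the last assertion. □

**Proof of Theorem 3.3.** *Upper bound.* Consider the cumulant functions $F_0$ of the pairs in $\mathcal P$ with the given slope. Fix a countable subset that is dense for the uniform norm on $[-2i\rho,2i\rho]$. Let $F^*$ be its first member that is within $2n^{-1/4}$ of $\hat G_0(iy)+iy\bar X$ on that segment, and set $\hat\alpha=-F^*(\beta)$. Such a member exists on the event (A.2).

On that event, put $\phi=(F^*-F_0)/N$. Then $|\phi''|\le C$ on $\mathcal R$, and $N|\phi|\le3n^{-1/4}$ on the segment. Taylor's formula at $i\rho$ gives $|\phi'(0)|\le C$, so $|\phi|\le C$ on $\mathcal R$. Lemma A.2, with $G=N\phi$ and $\hat G=0$, gives

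$$
|\phi(\beta/2)|+|\phi'(\beta/2)|\le Ce^{-c\Lambda}.
$$

Let $\tau=n^{-1/16}$, which is $o(\rho)$, and define

$$
D(z)=\{\phi(z+i\tau)-2\phi(z)+\phi(z-i\tau)\}/(i\tau)^2.
$$

This is an average of $\phi''$ over $[z-i\tau,z+i\tau]$. Thus $D\circ S^{-1}$ is bounded by $C$ on the region $\mathcal L$ in Lemma A.2, and by $12n^{-1/8}$ on its straight side. The harmonic measure of that side at $w$ is

$$
\frac{\operatorname{Re}H(w)-H(R)}{1-H(R)}.
$$

For $w=S(x)$ and $\beta/2\le x<\beta$, this is at least $c\rho(\beta-x)$. The maximum principle for $\log|D\circ S^{-1}|$ therefore gives

$$
|D(x)|\le Ce^{-c\Lambda(\beta-x)}.
$$

Moreover $|D(x)-\phi''(x)|\le C\tau/(\beta-x)$. This follows from Cauchy's estimate if $\beta-x>2\tau$, and from boundedness otherwise. Taylor's formula now yields

$$
|\phi(\beta)|\le Ce^{-c\Lambda}+\int_{\beta/2}^{\beta}(\beta-x)|\phi''(x)|\,\mathrm dx\le C(\Lambda^{-2}+\tau)\le C\Lambda^{-2}.
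$$

Hence $|\hat\alpha-\alpha|\le CN\Lambda^{-2}=CN^2/(\log n)^3$.

*Lower bound.* For positive constants $c_3,D_1,D_2$, put $f=c_3\Lambda^{-2}e^Q$, where

$$
Q(z)=\log k(z)-\log k(1)+D_1\Lambda(z-1)+D_2\Lambda(z-1)^2.
$$

On $\operatorname{Re}z=1$, each derivative of $\log k$ is $O(\Lambda)$, and $Q'(1)$ is real. We may therefore choose $D_2\ge1$ so that $\operatorname{Re}Q(1+iy)\le-\Lambda y^2$ for all $y$. Next choose $D_1$ so that $e^{(D_2-D_1)\Lambda}/k(1)\le e^{-\Lambda}$. Define $\eta$ by (A.11), which again does not depend on $\theta$.

By (A.7), $f(iy)$ and its first four derivatives are bounded by $Cc_3(1+y^2)^{-1}$. Hence

$$
|\eta(x)|\le Cc_3(1+|x|)^{-4}.
$$

Put $x_0=Q'(1)=O(\Lambda)$. The function $y\mapsto Q(1+iy)-ix_0y$ has first derivative $O(\Lambda|y|)$ and higher derivatives $O(\Lambda)$. For $m\le4$, the $m$th derivative of its exponential is thus at most $C\Lambda^{m/2}e^{-\Lambda y^2/2}$. Integration by parts at $\theta=1$ gives

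$$
e^x|\eta(x)|\le Cc_3\Lambda^{-5/2}\big(1+|x-x_0|/\Lambda^{1/2}\big)^{-4}.
$$

Together these bounds show that $\int(1+x^2)(1+e^x)|\eta(x)|\,\mathrm dx\le Cc_3$.

For small $c_3$, the positive and negative parts of $\eta$ are therefore intensities satisfying (A.8) with $\beta=1$. Their component cumulant functions differ by $f$, since $f(0)=0$. By (A.6), $|f(iy)|\le n^{-6}$ for $|y|\le\rho_1$, so Lemma A.3 applies to the controls. The intercepts differ by $Nf(1)=c_3N\Lambda^{-2}$. □

**Proof of Theorem 4.1.** The bound on $\tilde\theta_j$ in (A.4) uses only sample $j$, so it holds throughout $\mathcal Q$. Replacing the population means by the sample means changes $\theta_j(t_u)$ by $O(n^{-1/4})$. Hence $|\tilde\Delta-\Delta|\le e^{-c\Lambda}$ with probability tending to one, uniformly over $\mathcal Q$. This proves the assertions on size and power.

For the lower bound, let $(g,h)$ and $(g^*,h^*)$ be the hypotheses in the proof of Theorem 3.2 with $\delta=0$. They have the same means, so $(g^*,h)\in\mathcal Q$. By Lemma A.3, this pair cannot be distinguished from $(g,h)$.

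Write $\theta_0$ for the function belonging to $g$. For the pair $(g^*,h)$, the sum of the two tilts is $1+\theta_0^*(t)-\theta_0(t)$. The mean value theorem and Lemma A.1 give

$$
c\gamma|\chi'\{\theta_0(t)\}|\le|\theta_0^*(t)-\theta_0(t)|\le C\gamma|\chi'\{\theta_0(t)\}|.
$$

Since $\Phi_1'(x)+\Phi_1'(1-x)=1$, we have $\theta_0(t_{1/2})=\frac12$. By Lemma A.1, $\theta_0(t_{1/4})$ stays in a compact subset of $(0,\frac12)$.

The probability density $q/\int_0^1q$ on $[0,1]$ is largest at $\frac12$, where it is at least one. As $\Lambda\to\infty$, it tends to zero uniformly on compact subsets of $(0,\frac12)$, because $1/x+1/(1-x)$ has a unique minimum at $\frac12$. On compact subsets of $(0,1)$, the factor $\{1-k(1-x)\}^8$ tends to one and its derivative tends to zero. Thus $\chi'(\frac12)\ge\frac12$ eventually, while $\chi'\{\theta_0(t_{1/4})\}\to0$. It follows that $\Delta\ge c\gamma\ge e^{-C\Lambda}$ for the pair $(g^*,h)$. □
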